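# Rounding Half-Integral Cosegmentations: a Golden-Ratio Threshold and the Optimal Factor under Unique Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cosegmentation with a squared $L_2$ histogram penalty, nonnegative weights, and any number of bins. Mukherjee, Singh and Dyer gave a half-integral linear program (LP) for this problem. They bounded the rounding loss by a factor of 5 when the LP solution satisfies a dominance condition with parameter $\alpha=3$. We determine how far this bound can be improved, for every $\alpha$. At $\alpha=3$, the best factor relative to the LP value is exactly $15/14$. Relative to the true optimum, we obtain $296/287$ in polynomial time, and under the Unique Games Conjecture it is NP-hard to do better on eight neighborhood grids. This factor rises to $4/3$ as $\alpha$ falls to the golden ratio. Below the golden ratio, every finite factor is NP-hard. On four neighborhood grids, a randomized algorithm strictly beats the eight neighborhood factor.

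## 1. Introduction

Cosegmentation asks for a foreground region in each of two images, such that both regions are good segments and their histograms agree. Rother et al. [2] posed it as a Markov Random Field (MRF) energy with an $L_1$ penalty on the histogram difference. Mukherjee, Singh and Dyer [1] used the squared $L_2$ distance instead and obtained an LP with optimal solutions in $\{0,\frac12,1\}$. Such solutions often give a factor of two [6], but here the negative terms in the objective block the usual argument. The guarantee in [1, Thm. 2] is therefore conditional. It bounds the rounded energy by 5 times the LP value, provided that certain counts of ones and halves in each bin differ by a factor $\alpha=3$.

Later work changed the model or the solver. Hochbaum and Singh [3] replaced the penalty by a reward, which makes the problem a minimum cut. Vicente et al. [4] compared the models experimentally using dual decomposition. We know of no improvement of the factor 5, and of no lower bound under its hypothesis. For minimum constraint satisfaction, Ene et al. [9] turn LP gaps into hardness under the Unique Games Conjecture (UGC) [11], and Bengali and Veldt [10] apply this to cardinality-based cuts. Those results concern a fixed family of cost functions. The hypothesis of [1] is instead a promise about the optimum of a particular LP, and we will see that this changes the answer.

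In this paper, we find the best factors under that promise. Let $\varphi=(1+\sqrt5)/2$, and for $\alpha\ge\varphi$ put

$$
\kappa=\alpha^2-\Big(1+\frac1\alpha\Big)^2,\qquad
\gamma(\alpha)=1+\frac{\alpha^2+1}{2\alpha^2\kappa+\alpha^2+1},\qquad
\rho(\alpha)=1+\frac1{4\kappa+3}. \tag{1}
$$

Note that $\kappa\ge0$, with equality at $\alpha=\varphi$. We show that $\gamma(\alpha)$ is the exact integrality gap. The smaller factor $\rho(\alpha)$ is achievable relative to the optimum, and under the UGC it is best possible for the eight neighborhood. For $\alpha<\varphi$, no finite factor is achievable unless P = NP.

| | $\alpha<\varphi$ | $\alpha=\varphi$ | $\alpha=2$ | $\alpha=3$ |
|---|---|---|---|---|
| bound in [1], relative to the LP | – | – | – | 5 |
| $\gamma(\alpha)$, relative to the LP | none exists | 2 | 24/19 | 15/14 |
| $\rho(\alpha)$, relative to the optimum | NP-hard | 4/3 | 11/10 | 296/287 |

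Table 1. Approximation factors under the dominance condition of [1].

Two further results come from the analysis. First, the missing factor of two holds on *every* instance if energy is measured above the LP value, and under the UGC this too is optimal. Second, the neighborhood system matters: with four neighbors, a randomized algorithm beats $\rho(\alpha)$.

Our algorithms use convex quadratic relaxation, as in [7], and threshold rounding [8]. The UGC reduction starts from the hypercube construction of Chawla et al. [13] (see also [14]). The planar algorithm uses the random partitions of [16] in the manner of Rao [17]. A proof of the UGC has been announced [12], but we keep it as an explicit assumption. We give the model in §2, upper bounds in §3, lower bounds in §4, and the four neighborhood case in §5.

## 2. The model and its linear program

The two images have $n$ pixels each, and $H_b^i$ is the set of pixels of image $i$ in bin $b\in\{1,\dots,\beta\}$. A labeling $X\in\{0,1\}^{2n}$ marks the foreground by 1. For $x\in[0,1]^{2n}$, define

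$$
\mathcal E(x)=f(x)+\lambda\sum_b\Delta_b(x)^2,\qquad \Delta_b(x)=\sum_{p\in H_b^1}x_p-\sum_{q\in H_b^2}x_q,
$$

$$
f(x)=\sum_p\big(D(p,\mathrm{fg})\,x_p+D(p,\mathrm{bg})(1-x_p)\big)+\sum_{p\sim q}W(p,q)\,|x_p-x_q|.
$$

Adjacent pixels $p\sim q$ lie in the same image. The weights $D,W\ge0$ and $\lambda>0$ are arbitrary rationals. Let $\mathrm{OPT}$ be the least energy of a labeling.

After its auxiliary variables are eliminated, the relaxation of [1, (7)] minimizes

$$
L(x)=f(x)+\lambda\sum_b\Big(\sum_{i=1}^2\sum_{p,q\in H_b^i}(x_p+x_q-1)^+-2\sum_{p\in H_b^1,\,q\in H_b^2}\min(x_p,x_q)\Big)
$$

over $[0,1]^{2n}$. Here $t^+=\max(t,0)$. Sums over $p,q$ in one set run over ordered pairs and include $p=q$, so that $L=\mathcal E$ on labelings. We write $\mathrm{LP}=\min L$.

A half-integral minimizer $x^*$ can be found in polynomial time [1; 5], and we regard one as part of the input. In a given bin, let $a_i$ and $d_i$ count the pixels of image $i$ with $x_p^*=1$ and $x^*_p=\frac12$ respectively. The hypothesis of [1, Thm. 2] is the following.

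**Definition 1 (Dominance)** *An instance is $\alpha$-dominant if every bin satisfies $a_1\ge\alpha a_2$, $a_1\ge\alpha d_1$, $a_2\ge\alpha d_2$ and $d_1\ge d_2$.*

The integral entries of $x^*$ are persistent [5]. We include a proof for this form of the LP.

**Lemma 1** *Some optimal labeling agrees with $x^*$ wherever $x^*$ is integral.*

*Proof:* The function $L$ is an affine function plus a nonnegative combination of terms $\tau=(u+v-1)^+$, where $u$ and $v$ are literals of the form $x_p$ or $1-x_p$. Let $X$ be optimal, and let $X'$ be $X$ overwritten by the integral entries of $x^*$. Put $x'=x^*+\frac12(X-X')$. We claim that each term satisfies

$$\tau(x')-\tau(x^*)\le\tfrac12\big(\tau(X)-\tau(X')\big).$$

If both literals are integral at $x^*$, this is convexity. If neither literal differs between $X$ and $X'$, both sides vanish. Otherwise, say, $v(x^*)=\frac12$ and $u(X)=1-u(x^*)$. The two sides are then $0$ and $v(X)/2$ if $u(x^*)=0$, and $-\frac12$ and $-v(X)/2$ if $u(x^*)=1$. This proves the claim. Affine terms give equality, so $0\le L(x')-L(x^*)\le\frac12(\mathcal E(X)-\mathcal E(X'))$. □

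We fix the integral entries from now on. Let $P$ be the set of remaining *free* pixels, and let $P_b$ be those in bin $b$. For $p\in P$, put $z_p=x_p$ in image 1 and $z_p=1-x_p$ in image 2. Then $\Delta_b=\ell_b+\sum_{p\in P_b}z_p$, where $\ell_b=a_1-a_2-d_2$. Define

$$
K=\lambda\sum_b\big(\ell_b^2+2\ell_b|P_b|\big),\qquad F(z)=f(z)-2\lambda\sum_b\ell_b\sum_{p\in P_b}(1-z_p).
$$

The function $F$ is an affine function plus $\sum W(p,q)|z_p-z_q|$, summed over adjacent free pixels. We have

$$
\mathcal E(z)=K+F(z)+\lambda\sum_b\sum_{p,q\in P_b}z_pz_q, \tag{2}
$$

$$
L(z)=K+F(z)+\lambda\sum_b\sum_{p,q\in P_b}(z_p+z_q-1)^+. \tag{3}
$$

Expanding the squares gives (2). For (3), note that an ordered pair in a common bin contributes to $(\mathcal E-L)/\lambda$ the amount $x_px_q-(x_p+x_q-1)^+$ within an image, and $\min(x_p,x_q)-x_px_q$ across images. This vanishes if either pixel is fixed. Otherwise it equals $z_pz_q-(z_p+z_q-1)^+$. Neither identity uses the optimality of $x^*$.

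## 3. Upper bounds

We measure the rounding loss by

$$
Q=\lambda\sum_b\max(d_1,d_2)^2\qquad\text{and}\qquad T=\frac\lambda2\sum_b(d_1^2+d_2^2).
$$

### 3.1. Properties of a half-integral optimum

The function $F$ is obtained by subtracting a large linear term from $f$. The optimality of $x^*$ shows that $f$ can pay for it.

**Lemma 2** *$F(Z)\ge0$ for every $Z\in\{0,1\}^P$.*

*Proof:* The pair terms of (3) vanish at $Z/2$, so $L(Z/2)=K+\frac12(F(\mathbf 0)+F(Z))$. The choice $Z=\mathbf 1$ gives $x^*$, which minimizes $L$. Hence $F(Z)\ge F(\mathbf 1)=f(\mathbf 1)\ge0$. □

**Lemma 3** *If the instance is $\alpha$-dominant and $\alpha\ge\varphi$, then $K\ge\kappa Q$ and $K\ge\frac{2\alpha^2\kappa}{\alpha^2+1}\,T$.*

*Proof:* Fix a bin and put $u=a_1/\alpha^2$. Then $a_2\le\alpha u$, $d_1\le\alpha u$ and $d_2\le u$. The bin contributes to $K/\lambda$ the amount

$$
(a_1-a_2+d_1)^2-(d_1+d_2)^2\ \ge\ \big((\alpha^2-\alpha)u+d_1\big)^2-(d_1+u)^2=(\alpha^2-\alpha-1)\,G,
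$$

where $G=(\alpha^2-\alpha+1)u^2+2ud_1$. We have $\alpha^2-\alpha-1\ge0$ and $\alpha^2\kappa=(\alpha^2-\alpha-1)(\alpha^2+\alpha+1)$.

Since $u\ge d_1/\alpha$, we get $G\ge(\alpha^2+\alpha+1)d_1^2/\alpha^2$. As $d_1\ge d_2$, this proves the first claim.

For the second, it suffices to show that $(\alpha^2+1)G-(\alpha^2+\alpha+1)(d_1^2+u^2)\ge0$. This expression is concave in $d_1$ and vanishes at $d_1=\alpha u$. It is nonnegative at $d_1=0$ because $\alpha^2-\alpha+1\ge2$. □

### 3.2. Rounding relative to the LP value

Consider three labelings. The first rounds all halves of $x^*$ up, and the second rounds them all down. The third rounds down in image 1 and up in image 2.

**Theorem 1** *On an $\alpha$-dominant instance with $\alpha\ge\varphi$, the best of these labelings has energy at most $\gamma(\alpha)\cdot\mathrm{LP}$.*

*Proof:* Let its energy be $\mathrm{LP}+e$. In the first two labelings, $\sum_{p\in P_b}z_p$ equals $d_1$ and $d_2$ respectively, and the average value of $F$ is $F(\frac12\mathbf 1)=\mathrm{LP}-K$. Hence $e\le T$ by (2). The third labeling is $Z=\mathbf 0$. Lemma 2 gives $F(\mathbf 0)\le F(\mathbf 0)+F(\mathbf 1)=2(\mathrm{LP}-K)$, so $e\le\mathrm{LP}-K$. By Lemma 3,

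$$\mathrm{LP}\ge e+K\ge\Big(1+\frac{2\alpha^2\kappa}{\alpha^2+1}\Big)e.\qquad\square$$

### 3.3. Rounding relative to the optimum

The following algorithm does better when it is compared with $\mathrm{OPT}$.

1. Fix the integral entries of $x^*$ and minimize $\mathcal E$ over $[0,1]^P$. This is a convex quadratic program, so it can be solved exactly in polynomial time [18].
2. Threshold the minimizer in each image separately. Try all pairs of thresholds and return the best labeling $X$.

By Lemma 1, the minimizer $z$ satisfies $\mathcal E(z)\le\mathrm{OPT}$. We analyze step 2 with random thresholds. Let $\theta\in[0,1]$ have a continuous distribution function $t$, and put $Z_p=\mathbf 1[z_p>\theta]$. Then

$$
\mathbb E F(Z)=F(t(z)),\qquad \mathbb E Z_pZ_q=t(\min(z_p,z_q)),
$$

where $t$ acts on each coordinate. In particular, $F(Z)$ has mean $F(z)$ when $\theta$ is uniform on $[0,1]$. If $\theta$ is uniform on $[\theta_0,1]$ instead, Lemma 2 therefore gives, for every $z\in[0,1]^P$,

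$$
\mathbb E\,\mathcal E(Z)-K\le\frac1{1-\theta_0}\Big(F(z)+\lambda\sum_b\sum_{p,q\in P_b}\big(\min(z_p,z_q)-\theta_0\big)^+\Big). \tag{4}
$$

**Theorem 2** *On every instance, the output $X$ satisfies*

*(a) $\mathcal E(X)-\mathrm{LP}\le2(\mathrm{OPT}-\mathrm{LP})$, and*

*(b) $\mathcal E(X)\le\mathrm{OPT}+Q/4$.*

*If the instance is $\alpha$-dominant with $\alpha\ge\varphi$, then also*

*(c) $\mathcal E(X)\le\rho(\alpha)\cdot\mathrm{OPT}$.*

*Proof:* **(a)** Let $\theta$ be uniform on $[\frac14,\frac34]$, and put $r(s)=2s-t(s)$. Thus $r(s)$ is $2s$ on $[0,\frac14]$, is $\frac12$ on $[\frac14,\frac34]$, and is $2s-1$ on $[\frac34,1]$. Both $t$ and $r$ are nondecreasing, so $F(t(z))+F(r(z))=2F(z)$. We claim that for $s\le s'$,

$$t(s)+\big(r(s)+r(s')-1\big)^+\le2ss'.$$

If the second term is zero, use $t(s)\le(2s-\frac12)^+\le2s^2$. Otherwise $r(s')>\frac12$, so $r(s')=2s'-1$. The left side is then $2s+2s'-2\le2ss'$, which proves the claim. Summing over pairs gives $\mathbb E\,\mathcal E(Z)+L(r(z))\le2\mathcal E(z)\le 2\,\mathrm{OPT}$. Since $L(r(z))\ge\mathrm{LP}$, part (a) follows.

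**(b)** Now threshold the original coordinates $x$ at a common $\theta$, uniform on $[0,1]$, to obtain $\tilde X$. This preserves the means of $f$ and $\Delta_b$, so the expected loss is $\lambda\sum_b\operatorname{Var}\Delta_b(\tilde X)$.

Suppose $d_1,d_2>0$. Up to a constant, $\Delta_b(\tilde X)$ is the average of $d_1\tilde X_p-d_2\tilde X_q$ over free pixels $p\in H_b^1$ and $q\in H_b^2$. This variable takes values in $\{0,d_1,d_1-d_2\}$ if $x_p\ge x_q$, and in $\{0,-d_2,d_1-d_2\}$ otherwise. Each set lies in an interval of length $\max(d_1,d_2)$. By convexity of the variance, $\operatorname{Var}\Delta_b\le\max(d_1,d_2)^2/4$. If $d_1d_2=0$, then $\Delta_b$ itself lies in such an interval and the same bound holds.

**(c)** Apply (4) with $\theta_0=\frac14$. For $s\le s'$ we have $(s-\frac14)^+\le s^2\le ss'$, so $\mathcal E(X)-K\le\frac43(\mathrm{OPT}-K)$. With $e=\mathcal E(X)-\mathrm{OPT}$, this reads $\mathrm{OPT}\ge K+3e$. Lemma 3 and (b) give $K\ge\kappa Q\ge4\kappa e$. Hence $e\le\mathrm{OPT}/(4\kappa+3)$. □

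## 4. Lower bounds

### 4.1. Prescribing the LP solution

Dominance is a property of $x^*$, so each construction must control the LP optimum. Ours will make it unique.

A *pinned* pixel has no edges of positive weight, and has data cost $0$ for a prescribed label and $B$ for the other. We take $B$ larger than the Lipschitz constant of the histogram part of $L$ in any one coordinate, which is $O(\lambda n)$. Every minimizer of $L$ then respects the pins. Pinned foreground pixels supply the counts $a_i$. Pinned background pixels pad the images to rectangles of equal size, and do not affect (2) or (3).

All other pixels are declared free, and $d_i,\ell_b,z,K,F$ are defined accordingly. A free pixel $p\in P_b$ receives the data cost

$$\lambda(2\ell_b+c_p)(1-z_p), \tag{5}$$

where the parameter $c_p$ satisfies $2\ell_b+c_p\ge0$.

**Lemma 4** *Suppose that in each bin the $d_i$ free pixels of image $i$ share a value $c_p\in(0,2d_i)$. Then $L$ has a unique minimizer, it equals $\frac12$ on all free pixels, and $\mathrm{LP}=K+\frac\lambda2\sum_pc_p$.*

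*Proof:* By (5), $F(z)=\lambda\sum_pc_p(1-z_p)+\sum W(p,q)|z_p-z_q|$. The edge terms, and the pair terms of (3) that join different images, are nonnegative and vanish at $\frac12\mathbf 1$.

Let $A$ be the set of free pixels of one bin in one image, with common value $c$. Since $0<c/(2|A|)<1$,

$$
\sum_{p,q\in A}(z_p+z_q-1)^+\ge\frac c{2|A|}\sum_{p,q\in A}(z_p+z_q-1)=c\sum_{p\in A}\big(z_p-\tfrac12\big).
$$

Equality holds exactly when every $z_p+z_q$ is 1, that is, when $z=\frac12$ on $A$. Adding $c\sum_{p\in A}(1-z_p)$ and summing over all such $A$ completes the proof. □

Let $\alpha>\varphi$ be rational, and let $M$ be a positive integer for which $\alpha M$ and $\alpha^2M$ are integers. We call a bin *extremal* if

$$a_1=\alpha^2M,\qquad a_2=d_1=\alpha M,\qquad d_2=M.$$

Such a bin satisfies Definition 1, has $\ell_b>0$, and contributes $\lambda\kappa d_1^2$ to $K$. It is enough to prove lower bounds for rational $\alpha>\varphi$. Indeed, dominance for a larger parameter implies dominance for a smaller one, and the functions in (1) are continuous.

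**Theorem 3** *For $\alpha\ge\varphi$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over $\alpha$-dominant instances with $\mathrm{LP}>0$ is $\gamma(\alpha)$. This remains true for images with one row and one bin.*

*Proof:* The upper bound is Theorem 1. For the lower bound, take one extremal bin, $\lambda=1$, and $c_p=d_i$ in image $i$. Join the free pixels of each image into a path. Make the path weights and $B$ so large that an optimal labeling respects the pins and is constant on each path.

Lemma 4 gives $\mathrm{LP}=K+T$. By (2), setting $z=1$ on both paths costs $K+(d_1+d_2)^2$. Each of the other three choices costs $K+d_1^2+d_2^2=K+2T$. The ratio is $(K+2T)/(K+T)=\gamma(\alpha)$. □

For $\alpha=3$ and $M=1$, this example has 12 pixels per image, $\mathrm{LP}=70$ and $\mathrm{OPT}=75$.

### 4.2. Hardness at and above the golden ratio

A unique game is a graph in which each edge $(u,v)$ carries a permutation $\pi$ of $\{1,\dots,R\}$. The edge is satisfied if $\pi$ maps the label of $u$ to the label of $v$. The UGC [11] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games where a $1-\eta$ fraction of the edges can be satisfied from games where at most an $\eta$ fraction can.

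A *separation instance* is a graph on a vertex set $V$ with nonnegative edge weights, together with a list of pairs of distinct vertices that covers $V$. For $S\subseteq V$, let $\mathrm{cap}(S)$ be the weight of the cut, and let $\mathrm{dem}(S)$ be the fraction of listed pairs that $S$ separates.

The next lemma adapts [13]. Its proof uses the total influence $\mathrm{Inf}(g)$ of a Boolean function $g$ on $\{\pm1\}^R$. This is the sum over coordinates of the probability that flipping that coordinate changes $g$. By Friedgut's theorem [15], if $\mathrm{Inf}(g)\le k$, then $g$ agrees on all but a $\tau$ fraction of inputs with a function of at most $J(k,\tau)$ coordinates. The bound $J(k,\tau)$ does not depend on $R$.

**Lemma 5** *Assume the UGC. For every rational $\epsilon\in(0,1)$, it is NP-hard to distinguish separation instances of the following two kinds.*

*Yes: some $S$ has $\mathrm{dem}(S)=1$ and $\mathrm{cap}(S)\le2\epsilon$.*

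*No: every $S$ has $\mathrm{dem}(S)\le\mathrm{cap}(S)+\epsilon$.*

*Proof:* Take a unique game without isolated vertices, and replace each vertex $u$ by a copy of $\{\pm1\}^R$. A set $S$ is then a family of Boolean functions $g_u$. Let $(u,v,\pi)$ be a random edge with a random orientation, so that $u$ and $v$ have the same distribution. Let $y\in\{\pm1\}^R$ be uniform, and write $(y\circ\pi)_j=y_{\pi(j)}$. Choose the weights and the list so that

$$
\mathrm{cap}(S)=\epsilon\,\mathbb E\,\mathrm{Inf}(g_u)+\frac{160}{\epsilon^2}\Pr[g_u(y\circ\pi)\ne g_v(y)],\qquad \mathrm{dem}(S)=\Pr[g_u(y)\ne g_u(-y)].
$$

Put $J=J(8/\epsilon^2,\epsilon/20)$ and take $\eta<\min(\epsilon^3/160,\ \epsilon/(8J^2))$.

If some labels satisfy a $1-\eta$ fraction of the edges, let $g_u(y)$ be the coordinate of $y$ indexed by the label of $u$. This gives the Yes case.

Conversely, suppose that $\mathrm{dem}(S)>\mathrm{cap}(S)+\epsilon$ for some $S$. Then $\mathrm{cap}(S)<1$ and $\mathrm{dem}(S)>\epsilon$. With probability at least $\epsilon/2$ over $u$, we have $\Pr_y[g_u(y)\neq g_u(-y)]\ge\epsilon/2$. In that case $g_u$ takes each value with probability at least $\epsilon/4$. By Markov's inequality, each of the conditions

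$$
\mathrm{Inf}(g_u)\le8/\epsilon^2,\qquad \mathrm{Inf}(g_v)\le8/\epsilon^2,\qquad \Pr_y[g_u(y\circ\pi)\ne g_v(y)]\le\epsilon/20
$$

fails with probability at most $\epsilon/8$. So all four conditions hold for at least an $\epsilon/8$ fraction of the oriented edges.

For each $u$ with $\mathrm{Inf}(g_u)\le 8/\epsilon^2$, fix an $\epsilon/20$-approximation $\tilde g_u$ that depends on a set $J_u$ of at most $J$ coordinates. On an edge satisfying the four conditions, $\tilde g_u(y\circ\pi)$ and $\tilde g_v(y)$ differ with probability at most $3\epsilon/20$. If $\pi(J_u)$ and $J_v$ were disjoint, these two values would be independent, and would differ with probability at least $\epsilon/4-\epsilon/20=4\epsilon/20$. Hence the two sets meet.

Give each $u$ a random label from $J_u$ when this set is defined and nonempty, and any label otherwise. The expected fraction of satisfied edges is at least $\epsilon/(8J^2)>\eta$. □

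We now turn a separation instance with $N$ vertices and $\beta$ listed pairs into an image pair. Each listed pair gets one extremal bin. Choose $M\ge\max(N^2,1/\epsilon)$ of polynomial size, with $d=\alpha M$ even. Put $\lambda=1/(\beta d^2)$ and $\delta=M/d^2\le\epsilon$. Then $Q=1$ and $K=\kappa$.

The free pixels of image 1 form $N$ disjoint *wires*, one for each vertex. The wires start in $N$ consecutive rows and advance one column at a time. With eight neighbors, two wires in adjacent rows can exchange rows by using the two diagonals of a $2\times2$ square. We reverse the order of the wires by $\binom N2$ such exchanges, one per column, so that every two wires are adjacent somewhere. We then extend each wire horizontally until it has $d/2$ pixels for each listed pair containing its vertex, and assign $d/2$ of its pixels to the bin of each such pair.

Consecutive pixels of a wire are joined with weight $B$, where we also require $B>2(\kappa+2)$. For each edge of the separation instance, one adjacency between the two wires receives a quarter of that edge's weight. All other weights $W$, including those in image 2, are zero. In (5), we set $c_p=d$ in image 1 and $c_p=1$ in image 2.

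**Lemma 6** *This instance is $\alpha$-dominant, its LP optimum is unique, and*

$$
\mathrm{LP}=\kappa+\frac{1+\delta}2,\qquad \mathrm{OPT}=\kappa+1+\delta+\frac14\min_S\big(\mathrm{cap}(S)-\mathrm{dem}(S)\big).
$$

*Proof:* Lemma 4 gives everything except the value of $\mathrm{OPT}$. A labeling that violates a pin or cuts a wire costs at least $B$. Any other labeling defines a set $S$ of foreground wires, and its edge terms total $\mathrm{cap}(S)/4$.

In a given bin, let $U_i$ be the sum of $z$ over the free pixels of image $i$. Then $U_1=d/2$ if the bin's pair is separated, and $U_1\in\{0,d\}$ otherwise. Apart from $K$ and the edge terms, the bin contributes to (2) the amount

$$
\lambda\big(d(d-U_1)+M-U_2+(U_1+U_2)^2\big)\ \ge\ \lambda\big(d^2+M-U_1(d-U_1)\big).
$$

The inequality uses $U_2^2\ge U_2$, and is an equality at $U_2=0$. The right sides sum to $1+\delta-\mathrm{dem}(S)/4$. □

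**Theorem 4** *Assume the UGC and let $\alpha\ge\varphi$. It is NP-hard to achieve any one of the guarantees (a), (b), (c) of Theorem 2 with a smaller constant in place of $2$, $\frac14$ or $\rho(\alpha)$ respectively. This holds on $\alpha$-dominant instances with the eight neighborhood and a unique LP optimum.*

*Proof:* By Lemmas 5 and 6, it is NP-hard to distinguish

$$\mathrm{OPT}\le\kappa+\tfrac34+2\epsilon\qquad\text{from}\qquad\mathrm{OPT}\ge\kappa+1-\epsilon$$

on instances with $Q=1$ and $0\le\mathrm{LP}-\kappa-\frac12\le\epsilon$. As $\epsilon\to0$, the difference of the two bounds tends to $Q/4$, and their ratio tends to $(\kappa+1)/(\kappa+\frac34)=\rho(\alpha)$. After $\mathrm{LP}$ is subtracted from both, their ratio tends to 2. □

The counts in Definition 1 do not determine the factor by themselves. Suppose we delete the data costs of the free pixels of image 2. The numbers of pinned and free pixels stay the same, but the two bounds tend to $(\ell_b/d+1)^2-\frac14$ and $(\ell_b/d+1)^2$. At $\alpha=3$ their ratio is $256/247>296/287$. So Theorem 2(c) needs the fact that the counts come from an *optimal* LP solution, which entered through Lemma 2.

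### 4.3. Hardness below the golden ratio

When $\alpha<\varphi$, dominance allows $\ell_b<0$, and the two histograms can cancel exactly.

**Theorem 5** *For every $\alpha<\varphi$, it is NP-hard to decide whether an $\alpha$-dominant instance has $\mathrm{OPT}=0$. This holds for one-row images with a unique LP optimum. Hence no finite approximation factor is achievable in polynomial time unless P = NP.*

*Proof:* We may assume that $\alpha\in(1,\varphi)$ is rational. We reduce from 1-in-3 SAT without negations, which is NP-complete [19]. Choose an integer $M\ge5$ with $\alpha M$ an integer and $(1+\alpha-\alpha^2)M\ge1$. Give each clause a bin with

$$d_1=d_2=M,\qquad a_2=\alpha M,\qquad a_1=(\alpha+1)M-1.$$

These counts satisfy Definition 1, and $\ell_b=-1$. Take $\lambda=1$ and $c_p=2$, so that the data costs (5) are zero. By Lemma 4, the instance is $\alpha$-dominant and its LP optimum is unique.

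In image 1, three free pixels of the bin represent the variable occurrences of the clause, and the other $M-3$ form a block. In image 2, all $M$ free pixels of the bin form a block. Lay out each block as a run of consecutive pixels joined with weight 1. Do the same for the set of occurrences of each variable. All other weights $W$ are zero.

A labeling has energy zero exactly when it respects the pins, is constant on each run, and has $\sum_{p\in P_b}z_p=1$ in every bin. Each block has at least two pixels, so it must have $z=0$. The remaining condition is that each clause has exactly one true variable. □

These instances have $\mathrm{LP}=\beta(1-2M)<0$. So below $\varphi$ there is also no factor relative to the LP value.

## 5. The four neighborhood

The wires in §4.2 cross on diagonals. We now show that this is essential, by improving Theorem 2(c) when the adjacency graph is planar.

We use the following theorem [16; 17]. There is an absolute integer $C\ge2$ such that, given a planar graph with nonnegative edge lengths, one can sample in polynomial time a vertex partition with two properties. First, any two vertices in the same part are at shortest-path distance at most $\frac14$. Second, each vertex is, with probability at least $\frac12$, at distance at least $1/(4C)$ from all other parts. Put

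$$\eta=\frac1{48C},\qquad\mu=\frac{\eta^2}2,\qquad\nu=\frac{\eta^2}{32}.$$

We add to the relaxation a pseudometric $h$ on $P$ with $|z_p-z_q|\le h_{pq}\le z_p+z_q$. Write $m_{pq}=(z_p+z_q-h_{pq})/2\ge 0$. Let $F(z,h)$ be the affine function obtained from $F$ by replacing each $|z_p-z_q|$ with $h_{pq}$. Let $(z,h)$ minimize

$$
F(z,h)+\lambda\sum_b\sum_{p,q\in P_b}\big((1-\mu)z_pz_q+\mu\,m_{pq}\big). \tag{6}
$$

This is again a convex quadratic program. A labeling with $h_{pq}=|z_p-z_q|$ has $m_{pq}=z_pz_q$, so the minimum is at most $\mathrm{OPT}-K$.

The next lemma pulls apart distant pixels whose values are near $\frac12$, at no cost beyond $F(z,h)$.

**Lemma 7** *With the four neighborhood, one can sample $w\in[0,1]^P$ in polynomial time such that:*

*(i) $\mathbb Ew=z$ and $\mathbb EF(w)\le F(z,h)$;*

*(ii) $w_p\in[\frac14,\frac34]$ if $z_p\in[\frac14,\frac34]$, and $w_p=z_p$ otherwise;*

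*(iii) $\mathbb E|w_p-w_q|\ge3\eta$ whenever $z_p\in[\frac38,\frac58]$ and $h_{pq}>\frac14$.*

*Proof:* Sample the partition for the adjacency graph on $P$ with edge lengths $h$. Let $r_p$ be the minimum of $(\frac14-|z_p-\frac12|)^+$ and the distance from $p$ to the other parts. Give the parts independent random signs, and put $w_p=z_p+\xi_p$, where $\xi_p=\pm r_p/2$ has the sign of the part of $p$. Then (ii) holds and $\mathbb Ew=z$.

For adjacent $p,q$, we have $|r_p-r_q|\le h_{pq}$ if they share a part, and $r_p,r_q\le h_{pq}$ if they do not. In both cases $|\xi_p-\xi_q|\le h_{pq}$. Since $\xi$ and $-\xi$ have the same distribution,

$$\mathbb E|w_p-w_q|=\mathbb E\max\big(|z_p-z_q|,\,|\xi_p-\xi_q|\big)\le h_{pq}.$$

This proves (i). Shortest-path distances are at least $h$ by the triangle inequality, so the pixels in (iii) always lie in different parts. Averaging over the sign of $p$ gives $\mathbb E|w_p-w_q|\ge\mathbb E r_p/2\ge1/(16C)=3\eta$. □

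**Theorem 6** *There is an absolute constant $c>0$ with the following property. For every $\alpha\ge\varphi$, a randomized polynomial-time algorithm achieves the expected factor*

$$1+\frac1{4\kappa+3+c}<\rho(\alpha)$$

*on $\alpha$-dominant instances with the four neighborhood. On these instances, the factor $1+\frac1{50(4\kappa+3)}$ is NP-hard, even for one-row images.*

*Proof:* **Algorithm.** Sample $w$, and threshold it uniformly on $[\theta_0,1]$ with $\theta_0=\frac14-\nu$. Consider a pair with $s=z_p\le s'=z_q$. We claim that

$$
\mathbb E\big(\min(w_p,w_q)-\theta_0\big)^+\le(1-\mu)ss'+\mu\,m_{pq}. \tag{7}
$$

If $s\le\theta_0$, the left side is zero by (ii). Otherwise (ii) gives $w_p,w_q\ge\theta_0$. The left side then equals $s-g-\theta_0$, where

$$g=\tfrac12\big(\mathbb E|w_p-w_q|-(s'-s)\big)\ge0.$$

With $\sigma=(s-\frac12)^2+s(s'-s)$, the claim becomes

$$\sigma+g+\mu(m_{pq}-ss')\ge\nu.$$

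We always have $m_{pq}-ss'\ge-1$. If $\sigma<\eta^2$, then $|s-\frac12|<\eta$ and $s'-s<\eta$, so $s,s'\in[\frac7{16},\frac9{16}]$. There are three cases.

**Case 1: $\sigma\ge\eta^2$.** The left side is at least $\eta^2-\mu\ge\nu$.

**Case 2: $\sigma<\eta^2$ and $h_{pq}\le\frac14$.** Here $m_{pq}-ss'=\frac12\big(s(1-s')+s'(1-s)-h_{pq}\big)\ge\frac1{16}$, and $\mu/16=\nu$.

**Case 3: $\sigma<\eta^2$ and $h_{pq}>\frac14$.** By (iii), $g\ge\eta\ge\mu+\nu$.

This proves (7). Apply (4) to $w$, and use (i), (7) and the bound on (6). We obtain

$$\mathbb E\,\mathcal E(Z)-K\le\frac{\mathrm{OPT}-K}{3/4+\nu}.$$

Return the better of $Z$ and the labeling of §3.3, and let $e$ be its expected excess over $\mathrm{OPT}$. Define $c>0$ by $3+c=(\frac34+\nu)/(\frac14-\nu)$. Then $\mathrm{OPT}\ge K+(3+c)e$. As before, $K\ge\kappa Q\ge4\kappa e$, which gives the stated factor.

**Hardness.** Take a Max-Cut instance without isolated vertices. Use the construction of §4.2 with its edges as the listed pairs, with $\mathrm{cap}=0$, and with $\delta\le\frac18$. The wires need not touch, so they fit in one row. Let $\omega\ge\frac12$ be the maximum fraction of edges in a cut. Lemma 6 gives $\mathrm{OPT}=\kappa+1+\delta-\omega/4\le\kappa+1$.

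A labeling within the stated factor respects the pins and wires. By the proof of Lemma 6, it yields a cut whose fraction of edges is at least

$$\omega-\frac{4(\kappa+1)}{50(4\kappa+3)}\ \ge\ \Big(1-\frac4{75}\Big)\omega\ >\ \frac{16}{17}\,\omega.$$

Approximating Max-Cut within any constant above $16/17$ is NP-hard [20]. The strict inequality leaves room to pass from rational to arbitrary $\alpha\ge\varphi$. □

## 6. Conclusions

The dominance condition of [1] gives a finite approximation factor exactly when $\alpha\ge\varphi$, assuming P ≠ NP. In that range the integrality gap is $\gamma(\alpha)$. The factor $\rho(\alpha)$ is achievable in polynomial time, and under the UGC it is NP-hard to improve for the eight neighborhood. For the four neighborhood we improve on $\rho(\alpha)$ with randomization, but we locate the best excess over 1 only to within a factor of 50. Our hardness proofs use a growing number of bins and freely chosen weights. They leave open the case of a fixed number of bins, and the case where the weights are a prescribed function of the intensities.
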